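# Pattern graphs: a short proof of identification, efficiency and multiple robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (2022) showed that a regular pattern graph defines an identified and saturated model for nonmonotone missing data, and developed the semi-parametric theory of that model. We give a shorter proof. A one-line induction, read with two classes of test functions, yields both identification and saturation. A telescoping sum yields the exact bias of the augmented weighting estimator, from which both the efficient influence function and multiple robustness follow. The argument needs no densities, no explicit differentiation and no case analysis.

## 1. Introduction

The distribution of a partly observed random vector cannot be recovered without an identifying restriction. When the missingness is monotone, the order of dropout suggests several such restrictions. Nonmonotone missingness has no such order. The classical remedy is the complete-case missing value restriction (Little, 1993), under which every incomplete pattern borrows its missing part from the complete cases.

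Chen (2022) replaced this single restriction by a large family, indexed by directed graphs on the response patterns. The central theorem of that paper says that every regular pattern graph identifies the full-data distribution without constraining the observed data, and that its selection odds and pattern mixture readings agree. The efficient influence function (EIF) and a multiply robust estimator are then built on this theorem.

The original proofs use three separate inductions for identification and a first-order expansion of every selection odds for the EIF. Robustness is proved by a further calculation, divided according to the number of misspecified odds. In this paper we replace all of these by one induction and one telescoping sum.

*Main results.* We prove the following.

1. Equivalence, identification, saturation and the path formula for the propensity score (Theorem 1). These are Theorems 1, 3 and 4 and Proposition 2 of Chen (2022).
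2. An exact formula for the bias of the augmented estimator along each path (Proposition 2).
3. The EIF of every path component and of the mean itself, in path and ancestor form (Theorem 3 and Proposition 4). These are Chen's Theorem 7 and Proposition 8, with a centering error corrected (Remark 1).
4. Multiple robustness along every path (Theorem 5). This is Chen's Theorem 9.

*Related work.* The model, the path decomposition and the estimator are due to Chen (2022), who extended the complete-case theory of Tchetgen Tchetgen et al. (2018). Cho et al. (2026) review the recursion for the propensity score, and Suen and Chen (2026) study tree graphs. On finite state spaces, Simas et al. (2026) construct the full-data distribution one pattern at a time. The closest later work is Dong et al. (2025), who allow other mixtures of the parents and give an efficiency bound when the complete-case probabilities are bounded below. They use our identities (1) and (14), with functions of the observed variables, as balancing conditions for estimation. We use the fact that these identities hold without any model to prove saturation.

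The two devices in Section 3 are standard elsewhere. Biases that are sums of products of errors appear for the longitudinal g-formula in Rotnitzky et al. (2017) and Luedtke et al. (2017); see also Rotnitzky et al. (2021). Reading an influence function from a second-order remainder is reviewed by Kennedy (2022). Chen (2022) states a product-rate condition for efficiency, but no remainder formula. Our contribution is the short route through these ideas.

*Outline.* Section 2 treats identification, Section 3 treats estimation, and Section 4 discusses the scope of the argument. Appendix A checks the technical assumptions, and Appendix B contains the proofs.

## 2. Pattern graphs and identification

Let $L\in\mathbb R^d$ be the study variables and $R\in\mathcal R\subset\{0,1\}^d$ the response pattern. Write $L_r=(L_j:r_j=1)$ and $L_{\bar r}=(L_j:r_j=0)$. A *full-data distribution* $F$ is a law of $(L,R)$, and an *observed-data distribution* $P$ is a law of $(L_R,R)$. All functions below are measurable.

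Write $s>r$ if $s\ne r$ and $s_j\ge r_j$ for all $j$. A directed graph $G$ on $\mathcal R$ is a **regular pattern graph** if

- **(G1)** the complete pattern $1_d$ is its only vertex without parents;
- **(G2)** every arrow $s\to r$ has $s>r$.

By (G2), a function of $L_r$ is also a function of $L_s$ for every ancestor $s$ of $r$. Let $\mathsf{PA}_r$ be the set of parents of $r$, and put
$$
I_r=I(R=r),\qquad J_r=I(R\in\mathsf{PA}_r)=\sum_{s\in\mathsf{PA}_r}I_s .
$$

### 2.1. Selection odds and pattern mixture models

To compare a pattern with its parents we need the overlap condition

- **(O)** for $r\ne1_d$ and Borel $B$, if $P(L_r\in B,\,R\in\mathsf{PA}_r)=0$ then $P(L_r\in B,\,R=r)=0$.

This is just what is needed for the two models below to be defined, and it is weaker than Chen's positivity condition (Appendix A). Both events in (O) are observable. The Radon–Nikodym theorem therefore gives a finite function $O_r=O_r(L_r)\ge0$, computed from $P$ alone, such that
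$$
\mathbb E[I_r\,h]=\mathbb E[J_rO_r\,h]\qquad\text{for all }h=h(L_r)\ge0. \tag{1}
$$
In other words, $O_r$ is the selection odds $P(R=r\mid L_r)/P(R\in\mathsf{PA}_r\mid L_r)$.

The **selection odds model** requires that, for all $r\neq1_d$,
$$
F(R=r\mid L)=O_r\,F(R\in\mathsf{PA}_r\mid L)\quad\text{almost surely}. \tag{2}
$$
The **pattern mixture model** requires that, for all $r\ne1_d$ and almost every $\ell_r$ in pattern $r$,
$$
F(d\ell_{\bar r}\mid\ell_r,R=r)=F(d\ell_{\bar r}\mid\ell_r,R\in\mathsf{PA}_r). \tag{3}
$$

### 2.2. Identification and saturation

Let $\Pi_r$ be the set of directed paths from $1_d$ to $r$, with $\Pi_{1_d}$ consisting of the trivial path, and let $\Pi=\bigcup_r\Pi_r$. Whenever we write $s\in\Xi$ for a path $\Xi$, the initial vertex $1_d$ is excluded. Define $Q_r=\sum_{\Xi\in\Pi_r}\prod_{s\in\Xi}O_s$. Grouping paths by their last arrow gives
$$
Q_{1_d}=1,\qquad Q_r=O_r\sum_{s\in\mathsf{PA}_r}Q_s\quad(r\ne1_d). \tag{4}
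$$

**Theorem 1 (Identification).** *Let $G$ be a regular pattern graph, and let $P$ be any observed-data distribution satisfying (O). For full-data distributions that induce $P$, models (2) and (3) are equivalent. Exactly one such distribution satisfies them, namely*
$$
F(d\ell,r)=Q_r(\ell)\,P(d\ell,1_d). \tag{5}
$$
*Under this distribution,*
$$
\pi(L):=F(R=1_d\mid L)=\frac1{\sum_rQ_r(L)},\qquad F(R=r\mid L)=\pi(L)\,Q_r(L). \tag{6}
$$

Uniqueness in Theorem 1 is identification, and existence is saturation. The idea is that both models extend (1) from functions of $L_r$ to functions of $L$. Iterating (1) moves an expectation from pattern $r$ up to the complete cases. For functions of $L$ this forces (5). For functions of $L_r$ it needs no model, and it shows that (5) reproduces $P$.

## 3. Estimation with pattern graphs

From now on we work in the setting of Theorem 1, with $F$ given by (5). Let $\theta$ be a known function with $\mathbb E|\theta(L)|<\infty$. By (5), the target $\theta_0=\mathbb E[\theta(L)]$ splits over paths:
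$$
\theta_0=\sum_{\Xi\in\Pi}\theta_\Xi,\qquad \theta_\Xi=\mathbb E\Big[\theta(L)I_{1_d}\prod_{s\in\Xi}O_s\Big]. \tag{7}
$$

### 3.1. Augmented inverse probability weighting

Fix a path $\Xi$. For $s\in\Xi$, collect the factors above and below $s$:
$$
U_s=\theta(L)I_{1_d}\prod_{t\in\Xi,\ t>s}O_t,\qquad V_s=\prod_{t\in\Xi,\ t<s}O_t .
$$
By (G2), $V_s$ is a function of $L_s$. Chen's regression function is $\mu_s=\mathbb E[U_s\mid L_s]/\mathbb E[J_s\mid L_s]$, with $0/0=0$. It satisfies the companion of (1),
$$
\mathbb E[U_s\,h]=\mathbb E[J_s\mu_s\,h]\qquad\text{for }h=h(L_s). \tag{8}
$$
Both (1) and (8) apply to signed $h$ whenever the integrand on the left is integrable. We write $U_{\Xi,s}$, $V_{\Xi,s}$ and $\mu_{\Xi,s}$ when the path varies.

Given working functions $\tilde O_s$ and $\tilde\mu_s$ of $L_s$, form $\tilde V_s$ from the working odds and set
$$
\tilde{\mathcal L}_\Xi=\theta(L)I_{1_d}\prod_{s\in\Xi}\tilde O_s+\sum_{s\in\Xi}\tilde\mu_s\,(I_s-\tilde O_sJ_s)\,\tilde V_s . \tag{9}
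$$
This is a function of the observed data. Chen's semi-parametric estimator is the sample mean of $\sum_\Xi\tilde{\mathcal L}_\Xi$ with fitted working functions. We write $\mathcal L_\Xi$ for (9) evaluated at the true $O_s$ and $\mu_s$.

Working functions are always assumed to satisfy

- **(M)** $U_s\tilde O_s\tilde V_s$, $\ I_s\tilde\mu_s\tilde V_s$ and $J_s\tilde\mu_s\tilde O_s\tilde V_s$ are integrable for each $s\in\Xi$.

This only says that the expectations involved exist, as the original proof tacitly assumes. It holds for the true functions and for all bounded ones (Appendix A).

**Proposition 2 (Exact bias).** *For every path $\Xi$ and all working functions,*
$$
\mathbb E[\tilde{\mathcal L}_\Xi]-\theta_\Xi=\sum_{s\in\Xi}\mathbb E\big[J_s\tilde V_s\,(\tilde O_s-O_s)(\mu_s-\tilde\mu_s)\big]. \tag{10}
$$

Each summand contains a product of two errors. It is of second order when both errors are small, which gives the EIF. It vanishes when either error does, which gives multiple robustness.

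### 3.2. Efficient influence function

As in Chen (2022), we use linear submodels. Let $dP_\epsilon=(1+\epsilon g)\,dP$, where $g(L_R,R)$ is bounded and has mean zero. For small $\epsilon$, $P_\epsilon$ has the same null sets as $P$. It therefore satisfies (O), and it belongs to the model by Theorem 1.

These scores $g$ are dense in the mean-zero subspace of $L_2(P)$. Hence the EIF of a functional $\psi$ is the unique mean-zero $\varphi\in L_2(P)$ such that $\frac{d}{d\epsilon}\psi(P_\epsilon)|_{\epsilon=0}=\mathbb E[\varphi g]$ for all such $g$ (van der Vaart, 1998, Section 25.3).

**Theorem 3 (Efficient influence function).** *For every path $\Xi$ and every such $g$,*
$$
\theta_\Xi(P_\epsilon)=\theta_\Xi+\epsilon\,\mathbb E[(\mathcal L_\Xi-\theta_\Xi)\,g]+\mathcal O(\epsilon^2). \tag{11}
$$
*Consequently, $\mathcal L_\Xi-\theta_\Xi$ is the EIF of $\theta_\Xi$, and $\sum_{\Xi\in\Pi}\mathcal L_\Xi-\theta_0$ is the EIF of $\theta_0$, whenever the function in question has finite variance.*

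**Remark 1.** Theorem 7 of Chen (2022), in the arXiv version, calls the augmentation sum in (9) alone the EIF. The proof there arrives at $\mathcal L_\Xi$, but centers it by removing the whole weighting term instead of its mean $\theta_\Xi$. That term cannot be dropped. For example, take $d=1$, both patterns of positive probability, and $\theta\equiv1$. The target is constant, so its EIF is zero, while the augmentation is $I_0-O_0I_1\neq0$. Chen's estimator includes the weighting term and is unaffected.

The sum over paths can be reduced to one term per pattern. For $s\ne1_d$, let $m_s=\mathbb E[\theta(L)\mid L_s,R\in\mathsf{PA}_s]$. By (3), this is also the regression function of pattern $s$. Define $W_s$ recursively, starting from the childless patterns, by $W_s=1+\sum_{t:\,s\to t}O_tW_t$.

**Proposition 4 (Ancestor form).** *For $s\neq1_d$ we have $\sum_{\Xi\in\Pi_s}\mu_{\Xi,s}=m_s$. Moreover,*
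$$
\sum_{\Xi\in\Pi}\mathcal L_\Xi=\frac{\theta(L)I_{1_d}}{\pi(L)}+\sum_{s\ne1_d}m_s\,(I_s-O_sJ_s)\,W_s . \tag{12}
$$

**Example 1.** Take the arrows $11\to10$, $11\to01$, $11\to00$ and $10\to00$. Then $1/\pi=1+O_{10}+O_{01}+O_{00}(1+O_{10})$. The weights in (12) are $W_{10}=1+O_{00}$ and $W_{01}=W_{00}=1$.

### 3.3. Multiple robustness

**Theorem 5 (Multiple robustness).** *Suppose that at each $s\in\Xi$ at least one of the equalities $\tilde O_s=O_s$ and $\tilde\mu_s=\mu_s$ holds. Then $\mathbb E[\tilde{\mathcal L}_\Xi]=\theta_\Xi$. If this is so for every path, then $\sum_\Xi\tilde{\mathcal L}_\Xi$ has mean $\theta_0$.*

Which of the two functions is correct may change freely from one vertex to the next.

## 4. Discussion

Everything above rests on the two reweighting identities (1) and (8). We close with two comments.

- **Where the saving lies.** The original identification proofs were already short. Here they merge into a single induction, which also proves saturation, a step left to the reader in the original. The larger saving is in the semi-parametric theory. Formula (10) replaces both the derivative calculation and the case analysis, and it handles any number of misspecified odds at once.

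- **What is not covered.** We have not revisited the asymptotic normality of the parametric weighting and regression estimators (Theorems 5 and 6 of Chen, 2022), which depends on assumptions about the fitted models. Nor do we treat the supplementary results of that paper.

## Appendix A. Technical assumptions

**Overlap.** Condition (O) says that, almost surely, the denominator of the selection odds is positive wherever the numerator is. If it fails, the odds in (2) and the right side of (3) are undefined on a part of pattern $r$ that has positive probability. Chen's positivity condition gives $P(R=s\mid L_s)>0$ almost surely for every $s$. Conditioning on $L_r$ gives $P(R=s\mid L_r)>0$ for each parent $s$ of $r$, so (O) holds.

The next two checks use Theorem 1 and are needed only for Section 3.

**Null sets.** Let $t$ be the predecessor of $s$ on $\Xi$. Then $|U_s|\le|\theta(L)|I_{1_d}Q_t$ and $I_t\le J_s$, so (5) gives
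$$
\mathbb E\big[|U_s|\,h\big]\le\mathbb E\big[|\theta(L)|\,J_s\,h\big]\qquad\text{for }h=h(L_s)\ge0 .
$$
Thus $U_s$ is integrable, and it vanishes almost surely where $\mathbb E[J_s\mid L_s]=0$. This justifies the convention $0/0=0$ behind (8). It also shows, vertex by vertex down the path, that $\theta_\Xi$ does not depend on the versions chosen for the odds.

**Moments.** Since $U_s$ is integrable, bounded working functions satisfy (M). For the true functions and $\theta\ge0$, equations (1), (8) and (7) give
$$
\mathbb E[I_s\mu_sV_s]=\mathbb E[J_s\mu_sO_sV_s]=\mathbb E[U_sO_sV_s]=\theta_\Xi<\infty . \tag{13}
$$
So (M) holds. For signed $\theta$, apply this to its positive and negative parts.

## Appendix B. Proofs

**Proof of Theorem 1.** Model (2) says that the measures $F(d\ell,r)$ and $O_r(\ell_r)F(d\ell,\mathsf{PA}_r)$ are equal, that is, that (1) holds for all $h=h(L)\ge0$. By (1), these measures always have the same $\ell_r$-marginal. They are therefore equal exactly when their conditional laws given $\ell_r$ agree. The factor $O_r(\ell_r)$ does not change a conditional law given $\ell_r$, so this is (3).

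Next we show that $\mathbb E[I_rh]=\mathbb E[I_{1_d}Q_rh]$, by induction on the number of zeros in $r$. The case $r=1_d$ is trivial. Otherwise (1), the induction hypothesis and (4) give
$$
\mathbb E[I_r\,h]=\sum_{s\in\mathsf{PA}_r}\mathbb E[I_s\,O_rh]=\sum_{s\in\mathsf{PA}_r}\mathbb E[I_{1_d}Q_s\,O_rh]=\mathbb E[I_{1_d}Q_r\,h]. \tag{14}
$$
This induction is valid in two settings.

*Uniqueness.* Under any $F$ that induces $P$ and satisfies (2), it is valid for all $h=h(L)\ge0$. Hence $F$ is given by (5).

*Existence.* Under $P$ alone, it is valid for all $h=h(L_r)\ge0$, because $O_rh$ is then a function of $L_s$ for each parent $s$. Hence the measure defined by (5) induces $P$, and in particular it has total mass one. Its $L$-marginal is $\sum_rQ_r(\ell)\,P(d\ell,1_d)$, which gives (6). Multiplying (4) by $\pi$ gives (2). ∎

**Proof of Proposition 2.** Replace $\tilde O_s$ by $O_s$ one vertex at a time, starting from the top of the path. This gives the telescoping sum
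$$
\theta(L)I_{1_d}\Big(\prod_{s\in\Xi}\tilde O_s-\prod_{s\in\Xi}O_s\Big)=\sum_{s\in\Xi}U_s(\tilde O_s-O_s)\tilde V_s .
$$
Since $O_s$, $\tilde O_s$, $\tilde\mu_s$ and $\tilde V_s$ are functions of $L_s$, equations (8) and (1) give, respectively,
$$
\begin{aligned}
\mathbb E\big[U_s(\tilde O_s-O_s)\tilde V_s\big]&=\mathbb E\big[J_s\mu_s(\tilde O_s-O_s)\tilde V_s\big],\\
\mathbb E\big[\tilde\mu_s(I_s-\tilde O_sJ_s)\tilde V_s\big]&=-\,\mathbb E\big[J_s\tilde\mu_s(\tilde O_s-O_s)\tilde V_s\big].
\end{aligned}
$$
All terms are integrable by (M) and $\mathbb E|\theta(L)|<\infty$. Add the two lines and sum over $s$. ∎

**Proof of Theorem 3.** Both $\theta_\Xi$ and $\mathcal L_\Xi$ are linear in $\theta$, so we may assume $\theta\ge0$. A superscript $\epsilon$ marks quantities computed from $P_\epsilon$.

By (1), $O_s$ is the Radon–Nikodym derivative of one positive measure with respect to another. Passing to $P_\epsilon$ multiplies each measure by a function with values in $[1-|\epsilon|\|g\|_\infty,\,1+|\epsilon|\|g\|_\infty]$. Hence we may take $O_s^\epsilon=O_s(1+\mathcal O(\epsilon))$, uniformly in $L_s$, and so $U_s^\epsilon=U_s(1+\mathcal O(\epsilon))$. In particular $\theta(L)$ remains integrable, by (5). Since $U_s\ge0$, the same reasoning applied to (8) gives $\mu_s^\epsilon=\mu_s(1+\mathcal O(\epsilon))$, again uniformly.

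Now apply Proposition 2 under $P_\epsilon$, with the unperturbed $O_s$ and $\mu_s$ as working functions. They satisfy (M) by (13) and the bounds just obtained. For some constant $C$ and all small $\epsilon$,
$$
\big|\mathbb E_{P_\epsilon}[\mathcal L_\Xi]-\theta_\Xi(P_\epsilon)\big|\le C\epsilon^2\sum_{s\in\Xi}\mathbb E[J_sV_sO_s\mu_s]\le C\epsilon^2d\,\theta_\Xi ,
$$
where the last step is (13). On the other hand, $\mathbb E[\mathcal L_\Xi]=\theta_\Xi$ by (10), so
$$
\mathbb E_{P_\epsilon}[\mathcal L_\Xi]=\theta_\Xi+\epsilon\,\mathbb E[(\mathcal L_\Xi-\theta_\Xi)\,g].
$$
This proves (11). Summing (11) over paths gives the expansion of $\theta_0$. Both proposed influence functions have mean zero, so they are the EIFs when square integrable. ∎

**Proof of Proposition 4.** We have $\sum_{\Xi\in\Pi_s}U_{\Xi,s}=\theta(L)I_{1_d}\sum_{t\in\mathsf{PA}_s}Q_t$. By (6), this has the same conditional mean given $L$ as $\theta(L)J_s$. Conditioning on $L_s$ and dividing by $\mathbb E[J_s\mid L_s]$ proves the first claim.

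A path through $s$ consists of an arbitrary path in $\Pi_s$ followed by an arbitrary, possibly trivial, path starting at $s$. The function $\mu_{\Xi,s}$ depends only on the first piece, and its sum over first pieces is $m_s$. The function $V_{\Xi,s}$ depends only on the second piece, and its sum over second pieces is $W_s$. Finally, the weighting terms in (9) sum to $\theta(L)I_{1_d}/\pi(L)$ by (6). This gives (12). Keeping only the second pieces that end at a given $r$ gives Chen's ancestor expression for pattern $r$. ∎

**Proof of Theorem 5.** Every summand in (10) is zero. The second claim then follows from (7). ∎
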